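# A Short Convergence Proof for Diverse Client Selection via Distance to a Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning with diverse client selection (DivFL), the server aggregates a few clients whose weighted gradient is within $\epsilon$ of the full gradient. Balakrishnan et al. (2022) bound the mean squared error of this method by $O(1/t)+O(\epsilon)$ on smooth, strongly convex problems. We give a short proof that relies on no earlier convergence result. The idea is to measure the distance to the ball of radius $\epsilon/\mu$ around the optimum, where $\mu$ is the strong convexity parameter. The selection error then cancels, a whole communication round obeys the one-step inequality of ordinary SGD, and a telescoping sum finishes the argument. The proof needs fewer assumptions and gives the stronger bound $O(1/t)+O(\epsilon^2)$, with the best possible limiting radius.

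## 1 Introduction

Federated averaging (FedAvg) alternates local stochastic gradient descent (SGD) with averaging at a server (McMahan et al., 2017). DivFL (Balakrishnan et al., 2022) reduces its communication by choosing a representative subset of clients in each round. The resulting update is biased, so a convergence proof must control the selection error together with sampling noise and local drift.

The original proof compares DivFL with FedAvg under full participation. It tracks two virtual averaged sequences and treats aggregation steps and local steps separately. It then combines four results:

1. a lemma bounding the gap between the two sequences;
2. the one-step FedAvg bound of Li et al. (2019), which itself takes three lemmas;
3. a bound on the iterates in terms of the clients' own minimizers and their heterogeneity;
4. a lemma on numerical recursions from Mirzasoleiman et al. (2020).

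In this paper, we replace these with one inequality and a telescoping sum. At distance $r$ from the optimum, the negative gradient has an inward component of at least $\mu r$. An error of size $\epsilon$ leaves at least $\mu(r-\epsilon/\mu)$. Outside the ball of radius $\epsilon/\mu$, this is exactly $\mu$ times the distance to the ball. The selected clients therefore pull the model toward the ball just as an exact gradient pulls it toward the optimum, and $\epsilon$ never enters the recursion.

## 2 Background and Related Work

The objective is

$$f(w)=\sum_{k=1}^N p_kF_k(w),\qquad p_k\ge 0,\quad \sum_k p_k=1,$$

where $F_k$ is the loss of client $k$. We write $w^*$ for the minimizer of $f$.

**Analyses of Client Selection.** We know of no proof of the DivFL theorem other than the original. Fourati et al. (2023) reuse its decomposition for client filtering. Cho et al. (2020) obtain an $O(1/t)$ rate up to a term determined by selection skew. Castillo et al. (2024) and Xu et al. (2026) analyze diverse selection for nonconvex losses, where the guarantee does not concern distance to the optimum. Vardhan et al. (2025) analyze a related selection rule by invoking a theorem on biased gradients.

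**Gradient Methods with Bias.** It is classical that bounded gradient errors lead to convergence to a neighborhood (Polyak, 1987). Error floors quadratic in the bias are known for SGD (Ajalloeian & Stich, 2020), delayed gradients (Zheng et al., 2026), and FedAvg with misspecified weights (Morishita, 2026). These analyses carry the bias through the recursion as an additional term. Applying a general biased-SGD theorem to DivFL would also require a drift estimate such as (6) below. Our proof needs only a few lines beyond that estimate.

Several of our ingredients are standard. Viewing a round as one perturbed step appears in Nedić & Bertsekas (2001) and Karimireddy et al. (2020). The recursion we reach is the usual one for SGD (Nemirovski et al., 2009), and telescoping with polynomial weights follows Lacoste-Julien et al. (2012). Distance to a set is also a familiar potential. Our contribution is to choose the set so that the selection error cancels, and to derive the DivFL theorem directly from that choice.

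## 3 Diverse Client Selection

### 3.1 One Communication Round

Time counts local steps. Each round has $E$ of them, and $t\in\{0,E,2E,\dots\}$ denotes the start of a round. At time $t$, the server holds $w_t$, with $w_0$ fixed. It chooses a set $S_t$ and weights $q_k\ge0$ that sum to one and vanish outside $S_t$. This choice may be random and may depend on the entire past. For $t\le s<t+E$, the local models and the next server model are

$$w_s^k=w_t-\sum_{j=t}^{s-1}\eta_jg_j^k,\qquad\quad w_{t+E}=w_t-\sum_{s=t}^{t+E-1}\eta_s\sum_k q_kg_s^k. \tag{1}$$

Here $g_s^k$ is a gradient on a fresh mini-batch. Given everything before step $s$, including the selection, its mean is $\nabla F_k(w_s^k)$. As in the original analysis, local models are defined for all clients, although only the selected clients need to compute them.

### 3.2 Choice of Clients and Weights

DivFL builds a set $S_t$ of $K$ clients by greedily decreasing the facility location cost

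$$\sum_{k=1}^N\min_{i\in S_t}\|\nabla F_k(w_t)-\nabla F_i(w_t)\|.$$

Each client is assigned to its nearest selected client, and $\gamma_k$ counts the clients assigned to $k$.

The original analysis takes $p_k=1/N$ and $q_k=\gamma_k/N$ (Balakrishnan et al., 2022, Assumption 1 and Eq. (20)). The original pseudocode takes $q_k=1/K$ on $S_t$. Our proof covers both rules. As in the original proof, $\epsilon$ refers to the weights used for aggregation. Section 5 shows that this convention is necessary.

## 4 Convergence Analysis

We make the following assumptions.

**Assumption 1** (Gradient approximation error). *In every round, $u_t:=\sum_kq_k\nabla F_k(w_t)$ satisfies $\|u_t-\nabla f(w_t)\|\le\epsilon$.*

**Assumption 2.** *Every $\nabla F_k$ is $L$-Lipschitz.*

**Assumption 3.** *The function $f$ is $\mu$-strongly convex. In particular, $\langle\nabla f(w),w-w^*\rangle\ge\mu\|w-w^*\|^2$.*

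**Assumption 4.** *Along the run, $\|g_s^k\|\le G$ for all $k$ and $s$.*

These are Assumptions 1, 2, 3 and 5 of Balakrishnan et al. (2022), except that the individual $F_k$ need not be convex. We do not use their variance and heterogeneity assumptions.

**Setup.** Let $\mathcal B$ be the closed ball of radius $\epsilon/\mu$ centered at $w^*$, and put

$$D_t:=\operatorname{dist}(w_t,\mathcal B),\qquad M:=(1+2L/\mu)\,G^2 .$$

Write $\mathbb E_t$ for expectation given the history up to and including the selection at time $t$.

**Lemma 1.** *Under Assumptions 1–4, a round with total step size $h=\sum_{s=t}^{t+E-1}\eta_s$ satisfies*

$$\mathbb E_t[D_{t+E}^2]\le(1-2\mu h)D_t^2+Mh^2. \tag{2}$$

**Theorem 1** (Convergence of DivFL). *Let Assumptions 1–4 hold. Suppose that for some $\alpha,\beta>0$ and all $s\ge0$,*

$$\frac1{\mu(s+\alpha)}\le\eta_s\le\frac{\beta}{s+\alpha},$$

*and set $C=M\beta^2E(1+E/\alpha)^2$. Then at every communication time $t$,*

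$$\sqrt{\mathbb E\|w_t-w^*\|^2}\;\le\;\frac{\sqrt{\alpha^2G^2/\mu^2+Ct}}{t+\alpha}+\frac{\epsilon}{\mu}. \tag{3}$$

*Consequently, with constants independent of $t$ and $\epsilon$,*

$$\mathbb E\|w_t-w^*\|^2\le O(1/t)+O(\min\{\epsilon,\epsilon^2\}). \tag{4}$$

*Between communication times, (4) holds for every local model and every weighted average of local models.*

This contains Theorem 1 of Balakrishnan et al. (2022). Their step sizes have the form $\beta/(s+\alpha)$, and their contraction factor $1-\mu\eta_s$ gives a $1/t$ rate when $\beta>1/\mu$. We allow every $\beta\ge1/\mu$, $\alpha>0$ and $E\ge1$.

In outline, Lemma 1 comes from expanding the squared distance between $w_{t+E}$ and the point of $\mathcal B$ nearest to $w_t$. It implies that $(t+\alpha)^2\,\mathbb E[D_t^2]$ grows by at most a constant per round, which gives the theorem. Appendix A contains every step.

## 5 Examples

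One instance shows that the radius in (3) is sharp and that the weights matter. Fix $a>0$, take exact gradients and $p_k=1/3$, and let

$$F_1(w)=F_2(w)=\tfrac\mu2(w-a)^2,\qquad F_3(w)=\tfrac\mu2(w+2a)^2 .$$

Then $\nabla f(w)=\mu w$ and $w^*=0$. Greedy selection first takes client 1 (or its copy) and then client 3. In both runs below, the server model is constant and the step sizes are bounded, so Assumption 4 holds.

**The Radius Is Sharp.** With $K=1$, Assumption 1 holds with $\epsilon=\mu a$. Starting from $w_0=a$, the model never moves. Hence $|w_t-w^*|=\epsilon/\mu$ for all $t$.

**The Weights Must Match.** With $K=2$, the counts $(\gamma_1,\gamma_3)=(2,1)$ reproduce $\nabla f$ with zero error. Suppose the server averages uniformly instead. A round then maps $w$ to

$$-\frac a2+\Big(w+\frac a2\Big)\prod_{s=t}^{t+E-1}(1-\mu\eta_s),$$

so a run started at $-a/2$ stays there. Thus the bound $O(1/t)+O(\epsilon)$ is false if $\epsilon$ is measured with one set of weights while the server uses another.

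In this mixed setting, Theorem 1 applies with $\epsilon+G\delta$ in place of $\epsilon$, where $\delta$ bounds $\sum_{k\in S_t}|1/K-\gamma_k/N|$ in every round. This follows from the triangle inequality, since $\|\nabla F_k(w_t)\|\le G$.

## 6 Conclusion

Measured by its distance to the ball of radius $\epsilon/\mu$, DivFL satisfies the same recursion as unbiased SGD. This gives a self-contained proof of its convergence theorem with explicit constants and the optimal limiting radius. The proof applies to any selection rule that satisfies the gradient approximation assumption.

## Appendix

## A Complete Convergence Analysis

**Proof of Lemma 1.** Let $z$ be the point of $\mathcal B$ nearest to $w_t$. If $D_t>0$, then $w_t-z=D_te$, where $e$ is the unit vector along $w_t-w^*$. Assumptions 4, 3 and 1 give

$$G\ge\langle e,u_t\rangle\ge\mu\|w_t-w^*\|-\epsilon=\mu D_t.$$

Hence

$$\langle w_t-z,u_t\rangle\ge\mu D_t^2\qquad\text{and}\qquad D_t\le G/\mu. \tag{5}$$

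Both inequalities are trivial when $D_t=0$.

Let $\Delta=w_t-w_{t+E}$. By (1) and Assumption 4, $\|\Delta\|\le Gh$ and $\|w_s^k-w_t\|\le Gh$. Unbiasedness and Assumption 2 then give

$$\|\mathbb E_t\Delta-hu_t\|=\Big\|\sum_{s,k}\eta_sq_k\,\mathbb E_t\big[\nabla F_k(w_s^k)-\nabla F_k(w_t)\big]\Big\|\le LGh^2. \tag{6}$$

Since $z\in\mathcal B$, expanding the square and using (5) and (6) yields

$$\mathbb E_t[D_{t+E}^2]\le\mathbb E_t\|w_t-z-\Delta\|^2\le D_t^2-2\mu hD_t^2+2\,\frac G\mu\,LGh^2+G^2h^2 .$$

This is (2). $\square$

**Proof of Theorem 1.** Put $\tau=t+\alpha$. The step size conditions give $\mu h\ge E/(\tau+E)$ and $h\le\beta E/\tau$. Since $1-2x\le(1-x)^2$, we have

$$1-2\mu h\le\frac{\tau^2}{(\tau+E)^2}\qquad\text{and}\qquad(\tau+E)h\le\beta E\Big(1+\frac E\alpha\Big).$$

Multiplying (2) by $(\tau+E)^2$ and taking expectations gives

$$(\tau+E)^2\,\mathbb E[D_{t+E}^2]\le\tau^2\,\mathbb E[D_t^2]+CE .$$

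Summing over the first $t/E$ rounds, we obtain

$$(t+\alpha)^2\,\mathbb E[D_t^2]\le\alpha^2D_0^2+Ct.$$

Now (3) follows from $D_0\le G/\mu$ and $\|w_t-w^*\|\le D_t+\epsilon/\mu$.

Squaring (3) gives $\mathbb E\|w_t-w^*\|^2\le O(1/t)+2\epsilon^2/\mu^2$. Both $u_t$ and $\nabla f(w_t)$ have norm at most $G$, so Assumption 1 also holds with $\min\{\epsilon,2G\}$ in place of $\epsilon$. The square of this number is at most $\min\{\epsilon^2,2G\epsilon\}$, which proves (4).

Finally, during the round starting at $t$, every local model lies within $Gh\le G\beta E/(t+\alpha)$ of $w_t$, and so does every weighted average of them. Thus (4) extends to the intermediate steps. $\square$
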